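# A One-Pass Proof of the Spline Form of the Log-Concave NPMLE for Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract** For interval censored data with $u_t$ distinct end points, Anderson-Bergman and Yu showed that the maximum likelihood over log-concave densities, if it exists, is attained by a log linear spline with at most $2u_t-1$ knots. We give a short proof that repeats a single step from left to right: rotate a supporting line of the log density until the current interval has the correct mass. The same step handles exact observations, gaps, unbounded intervals and the ends of the support, and it yields at most $\max(u_t,3)$ knots. We also give a short proof that the maximum exists when one bounded observation interval lies strictly to the left of another observation interval.

**Keywords** Interval Censored Data · Log-Concave · NPMLE · Supporting Lines

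## 1 Introduction

The log-concave nonparametric maximum likelihood estimator (NPMLE) gives a smooth survival curve without a tuning parameter. It is defined by maximizing over an infinite dimensional class, so computing it begins with a reduction to finitely many parameters. For uncensored data, the log of the estimate is a linear spline with knots at the observations [5]. Censoring makes the reduction harder, because the masses of intervals now enter the likelihood.

Anderson-Bergman and Yu [1, Theorem 1], following the thesis [2], showed that $2u_t-1$ knots suffice, where $u_t$ is the number of distinct end points in the data. Between consecutive end points they enclose the log density between its chord and two tangents. They place a knot where the tangents cross and adjust its height to recover the mass. Several kinds of interval need separate treatment.

Dümbgen, Rufibach and Schuhmacher [4, Theorem 3.5] proved a finer result for data with finite left end points. With $m$ distinct finite end points they need at most $m-1$ changes of slope. They also restrict where these changes occur, and they allow a mass at infinity. Their Theorem 2.1 characterizes when the estimator exists.

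In this paper we give a simpler proof of the theorem of [1]. Substituting linear pieces of equal mass is the idea behind [1]. As we recall the proofs in [4], they use it too, including lines tilted about an end point. We claim neither this idea nor the smaller knot count, which is essentially in [4]. Our contribution is to let each new line be capped by the previous one. One lemma then serves for every interval, and the pieces fit together with no later repair or removal of knots.

In section 2 we define the likelihood. In section 3 we prove the main theorem, compare the proof with that of [1], and state the existence theorem. Section 4 raises a computational question. The appendix proves existence, which the main theorem does not use.

## 2 Likelihood Function

The $i$th of $n$ event times is known to lie in $[L_i,R_i]$. Either $L_i=R_i\in\mathbb R$ and the observation is exact, or $-\infty\le L_i<R_i\le\infty$ and it is censored. Let $\Phi$ be the set of concave functions $\phi:\mathbb R\to[-\infty,\infty)$ with $\int e^\phi=1$. The log likelihood of $\phi\in\Phi$ is

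$$\ell(\phi)=\sum_{L_i=R_i}\phi(L_i)+\sum_{L_i<R_i}\log\int_{L_i}^{R_i}e^{\phi(x)}\,dx .$$

A *line* is an affine function on $\mathbb R$. We call $\psi\in\Phi$ a *linear spline*, and $e^\psi$ a *log linear spline*, if $\psi$ is continuous and piecewise affine on a closed interval and equals $-\infty$ elsewhere. Its *knots* are its changes of slope together with the finite ends of that interval.

## 3 Solution Set

To improve on $\phi$, it is enough to preserve the mass between consecutive end points without lowering $\phi$ at any end point. We do this with one line per interval.

**Theorem 1** *Let $u_t$ be the number of distinct values among the $L_i$ and $R_i$. For every $\phi\in\Phi$ there is a linear spline $\psi\in\Phi$ with at most $\max(u_t,3)$ knots and $\ell(\psi)\ge\ell(\phi)$. In particular, if the maximum likelihood exists, it is attained by a log linear spline with at most $2u_t-1$ knots.*

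Fix $\phi\in\Phi$ and let $D$ be the interior of $\{\phi>-\infty\}$, a nonempty open interval. The step to be repeated is the following.

**Lemma** *Let $J$ be an open interval, possibly unbounded, with an end point $t\in D$, called the pivot. Let $h$ be a line or the constant $+\infty$, with $h\ge\phi$ on $J$. Then there is a line $\lambda$ such that*

$$\lambda(t)=\phi(t),\qquad \lambda\ge\phi\ \text{ off } J,\qquad \int_J e^{\min(h,\lambda)}=\int_J e^\phi .$$

*Proof* By symmetry, let $t$ be the right end of $J$. Start with a supporting line $\lambda\ge\phi$ through $(t,\phi(t))$, and rotate it about this point by increasing its slope $s$ to $\infty$. The mass $\int_J e^{\min(h,\lambda)}$ is initially at least $\int_Je^\phi>0$, and it decreases continuously to $0$. (Where it is finite, this is dominated convergence. If it is ever infinite, it is so exactly for $s\le0$, and it tends to $\infty$ as $s\downarrow0$ by monotone convergence.) Stop when the two masses agree.

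On $[t,\infty)$ the rotation only raised $\lambda$, so $\lambda\ge\phi$ there. Suppose $\lambda(x)<\phi(x)$ for some $x\le\inf J$. The concave function $\phi-\lambda$ is then positive at $x$ and zero at $t$, hence positive on all of $J$. This contradicts the equality of the masses. ∎

*Proof of Theorem 1* Let $t_1<\dots<t_k$ be the end points of the data that lie in $D$. If there are none, take $k=1$ and any $t_1\in D$. Let $t_0$ and $t_{k+1}$ be the next end points to the left and right, or $-\infty$ and $\infty$ if there are none. These two lie outside $D$, so $\phi=-\infty$ off $[t_0,t_{k+1}]$. Write $J_j=(t_{j-1},t_j)$.

Set $\lambda_0=+\infty$. For $j=1,\dots,k+1$ in turn, let $\lambda_j$ be the line given by the Lemma for $J=J_j$ and $h=\lambda_{j-1}$, with pivot $t_{\min(j,k)}$. This is allowed because $\lambda_{j-1}\ge\phi$ on $J_j$ by the preceding step. Define

$$\psi=\min(\lambda_{j-1},\lambda_j)\ \text{ on the closure of }J_j,\qquad \psi=-\infty\ \text{ off }[t_0,t_{k+1}].$$

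*Concavity.* No $t_j$ lies in any of the open intervals, so all the lines are at least $\phi$ at every finite $t_j$. For $1\le j\le k$, the two formulas for $\psi(t_j)$ therefore both give $\lambda_j(t_j)=\phi(t_j)$. Since $\psi\le\lambda_j$ on both adjacent intervals, the slope of $\psi$ does not increase at $t_j$. As $\psi$ is also concave on each $J_j$, it is a concave linear spline.

*Likelihood.* The functions $e^\psi$ and $e^\phi$ give the same mass to each $J_j$, hence to $\mathbb R$ and to each censored observation. Moreover $\psi\ge\phi$ at every finite end point of the data. Thus $\psi\in\Phi$ and $\ell(\psi)\ge\ell(\phi)$.

*Knots.* A concave function made from $k+1$ lines changes slope at most $k$ times. So the number of knots is at most the number of finite points among $t_0,\dots,t_{k+1}$, which is at most $\max(u_t,3)$.

Finally, if the maximum exists then $u_t\ge2$, since otherwise all observations are exact and equal, and $\ell$ is unbounded. For $u_t\ge2$ we have $\max(u_t,3)\le 2u_t-1$. ∎

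The spline has at most one knot strictly between consecutive end points, so it has the form used by the algorithm of [1]. It also respects the constraint that event times be nonnegative. Indeed, a maximizer has no mass outside $[\min L_i,\max R_i]$, as otherwise restricting and renormalizing would increase $\ell$. The interval $[t_0,t_{k+1}]$ then lies in this range too.

The proof in [1] needs a chord, two one-sided derivatives and the crossing point of two tangents on each interval. It makes separate provision for parallel tangents, intervals of length zero, gaps between observations and unbounded intervals. Its formula for the crossing point also requires finite values and slopes at both ends, which can fail at the boundary of the support. The Lemma needs only a supporting line at one end, and that end can always be chosen inside $D$, so it covers all of these situations at once. Sharing $\lambda_j$ between two adjacent intervals proves concavity and also roughly halves the number of knots.

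For completeness we include the existence result [1, Theorem 2]. Convergence in $\Phi$ means pointwise convergence of the densities.

**Theorem 2** *Suppose that $-\infty<L_q\le R_q<L_p$ for some $p,q$. Then $\ell:\Phi\to[-\infty,\infty)$ is sequentially continuous and bounded above. It is coercive in the following sense: any sequence along which $\ell$ is bounded below has uniformly bounded densities and a subsequence that converges in $\Phi$. Hence the maximum likelihood exists.*

The proof is in the appendix. The condition $L_q>-\infty$ is automatic for the nonnegative event times of [1]. On the whole line it cannot be dropped. For the observations $(-\infty,0]$ and $[1,\infty)$, the likelihood has supremum $1/4$, approached by wide normal densities. Attaining it would require mass on both sides of $(0,1)$ and none inside, which log-concavity forbids.

## 4 Future Work

The lines in the proof are described by a height and a slope at each pivot, with one more slope for the right tail. Knots appear only implicitly, as crossings of lines. It may be worth testing whether optimizing over these parameters can replace the knot-moving step in the algorithm of [1].

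## 5 Appendix

### 5.1 Proof of Theorem 2

We use the usual compactness argument, with an exponential envelope found in Devroye [3] and rederived here.

*Proof* By Scheffé's lemma, densities that converge pointwise to a density converge in $L^1$. This gives continuity.

Let $f=e^\phi$ with $\phi\in\Phi$, and let $M=\sup f$. We claim that for some $z\in\mathbb R$,

$$f(x)\le Me^{1-M|x-z|}\qquad\text{for all }x. \tag{1}$$

It suffices to prove this for the upper semicontinuous version of $f$, which attains $M$ at some $z$. If $f(x)=Me^{-a}>0$, concavity between $z$ and $x$ gives

$$1\ \ge\ M|x-z|\int_0^1e^{-av}\,dv\ \ge\ \frac{M|x-z|}{1+a},$$

where the last step uses $e^a\ge1+a$. Thus $a\ge M|x-z|-1$, which is (1).

Let $d_i$ be the distance from $z$ to $[L_i,R_i]$. By (1), the $i$th factor of the likelihood is at most $Me^{1-Md_i}$ if the observation is exact, and at most $e^{1-Md_i}$ if it is censored. Therefore

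$$\ell(\phi)\le n+n\log(1+M)-M(d_p+d_q),\qquad d_p+d_q\ge L_p-R_q>0. \tag{2}$$

In particular, $\ell$ is bounded above. Also, every factor is at most $1+M$ and the $q$th is at most $M(1+R_q-L_q)$, so

$$e^{\ell(\phi)}\le M(1+R_q-L_q)(1+M)^{n-1}. \tag{3}$$

Take a sequence along which $\ell$ is bounded below. By (2), $M$ stays bounded, and by (3) it stays away from $0$. Then (2) bounds $d_q$, and hence $z$. By (1), the densities have a common integrable bound. Being unimodal, they also have total variation at most $2M$.

Helly's selection theorem states that a sequence of functions with uniformly bounded values and total variations has a subsequence converging at every point. Here the limit is log-concave, and it integrates to $1$ by dominated convergence. This proves coercivity.

A normal density has finite log likelihood, so $\sup\ell$ is finite. By coercivity a maximizing sequence has a convergent subsequence, and by continuity its limit is a maximizer. ∎
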